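# Anchoring Factored Action Spaces for Efficient Offline Reinforcement Learning under a Hidden State Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

When each action is a combination of sub-actions, offline data typically miss most combinations. Tang et al. showed that Q-functions decompose linearly if the MDP is a product of independent sub-MDPs under some state abstraction, even an unknown one. In this work, we determine when this hidden structure suffices to learn a near-optimal policy. The answer depends on one number $\Lambda\ge1$, the value of a linear program on the sets of actions that the behavior policy can take. Fix the action distributions it may use, and assume that they identify additive effects and that the data cover the states. At horizon $H$ and small error $\epsilon$, the minimax sample complexity is then $\Lambda^{2H}/\epsilon^2$, up to factors polynomial in $H$. We have $\Lambda=1$ exactly when the actions available at every state can be mixed to give the same sub-action marginals. In that case, a simple algorithm learns efficiently without recovering the abstraction or observing an optimal action. Otherwise, some pair of candidate models defeats every algorithm, although a known abstraction would make learning polynomial. The condition can be checked from the logged actions alone.

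## 1 Introduction

A treatment decision often sets several drugs at once, and a medical record contains only a few of the possible combinations for each kind of patient. Offline reinforcement learning (RL) must then infer the effects of combinations that were never tried. Tang et al. [1] proposed to do so with a Q-function of the form $\sum_d q_d(s,a_d)$. Their main theorem justifies this form for factored policies whenever the MDP is, under some state abstraction, a product of independent sub-MDPs. The abstraction need not be known, which is what makes the result attractive in practice.

Their theorem concerns representation. It gives no guarantee for learning, and they leave open how the decomposition interacts with the learning procedure. Later guarantees use a factorization that is given to the learner [2, 3, 4]. The difficulty with a hidden one is that each Bellman backup extrapolates from logged actions to unlogged ones. An extrapolation can magnify estimation error, and there are $H$ of them in sequence.

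In this work, we characterize when such growth is unavoidable. First, we give an algorithm that bootstraps through a single reference, which we call an *anchor*, and then solves one small problem per sub-action. The anchor is unrelated to the optimal policy. Second, we prove that no algorithm improves on the exponential rate of the best anchor. Together, these results identify the exact growth rate of the sample complexity in the horizon. They also determine the sample complexity up to a polynomial when the number of sub-actions grows or some actions are rare.

Some consequences are unexpected. With $D$ binary sub-actions, logging $D+1$ combinations per state can be enough. In contrast, randomizing every sub-action independently, with a state-dependent probability in $\{1/3,2/3\}$, can require $\exp(\Omega(\min\{D,H\}))$ samples.

## 2 Problem Setup

We consider MDPs with horizon $H\ge2$, disjoint state spaces $\mathcal S_1,\dots,\mathcal S_H$ (finite or standard Borel), and a fixed initial state $s_1$. Rewards lie in $[0,1]$ and have mean $r(s,a)$. We write $P(\cdot|s,a)$ for the joint law of the reward and next state, $J(\pi)$ for the expected total reward, and $Q^*$ for the optimal Q-function. A policy is $\epsilon$-optimal if $J(\pi)\ge\max_{\pi'}J(\pi')-\epsilon$. All value functions are zero after layer $H$.

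### 2.1 Hidden Product MDPs

The action space is $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_D$, with $D\ge2$ and $2\le|\mathcal A_d|<\infty$. Let $k=\sum_d|\mathcal A_d|$. The following are the conditions on the MDP in Theorem 1 of [1].

**Definition 1.** An MDP is a *hidden product* if there are abstractions $z_d=\phi_d(s)$, kernels $p_d$ and bounded functions $r_d$ such that, for all $(s,a)$,

$$r(s,a)=\sum_{d=1}^D r_d(z_d,a_d),\qquad (\phi_1(s'),\dots,\phi_D(s'))\sim\bigotimes_{d=1}^D p_d(\cdot|z_d,a_d).$$

We include the layer index in each $z_d$. The learner is not given $\phi$.

### 2.2 Offline Data

A *design* is a distribution on $\mathcal A$, and a *menu* $\mathcal U$ is a finite set of designs. At state $s$, the behavior policy draws its action from a design $\mu_s\in\mathcal U$. The choice of design may depend on $s$ arbitrarily.

Let $\mathcal L$ be the space of additive functions $g(a)=\sum_d g_d(a_d)$, and let $\|\cdot\|_{p,\mu}$ be the $L_p(\mu)$ norm. We assume that every design identifies additive functions, meaning that for some finite $\kappa$,

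$$\max_{a\in\mathcal A}|g(a)|\le\sqrt\kappa\,\|g\|_{2,\mu}\qquad\text{for all }g\in\mathcal L,\ \mu\in\mathcal U.\tag{1}$$

Without this, even the mean rewards need not be identified. Applying (1) to an indicator gives $\mu(a_d=b)\ge1/\kappa$. Summing over an orthonormal basis gives $\kappa\ge\dim\mathcal L=k-D+1$, so $D\le\kappa$ and $k\le2\kappa$.

We study two settings.

- **Tabular setting.** The state space $\mathcal S$ is finite. We fix any list of state-action pairs in which every state appears at least $n$ times, and observe an independent transition from each entry. Here $\mu_s$ is the empirical action frequency at $s$.
- **General setting.** The learner knows the behavior policy and a class $\mathcal M$ of at most $N$ hidden product MDPs containing the true one. Different members may have different abstractions. For each layer $h$, it receives $n$ independent transitions with $s\sim\nu_h$ and $a\sim\mu_s$. We assume *state coverage* $C$: in every member of $\mathcal M$ and under every policy, the law of $s_h$ is at most $C\nu_h$. This is the state part of the usual concentrability condition [5].

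### 2.3 Anchors

**Definition 2.** An *anchor* for $\mathcal U$ consists of vectors $\theta_d\in\mathbb R^{\mathcal A_d}$, each summing to one, and weights $w_\mu:\mathcal A\to\mathbb R$ such that

$$\mathbb E_{a\sim\mu}\big[w_\mu(a)\mathbb 1\{a_d=b\}\big]=\theta_d(b)\qquad\text{for all }\mu\in\mathcal U,\ d,\ b\in\mathcal A_d .$$

Its *gain* is $\lambda=\max_\mu\|w_\mu\|_{1,\mu}$, and its *spread* is $\beta=\max_\mu\|w_\mu\|_{2,\mu}$.

Thus an anchor reweights all designs to the same marginals, possibly using negative weights. We identify $\theta$ with the linear functional $\theta(g)=\sum_{d,b}\theta_d(b)g_d(b)$ on $\mathcal L$. Every functional with $\theta(1)=1$ arises in this way. For $\tau\in[0,1]$, define

$$\Lambda_\tau=\min_{\text{anchors}}\ \max_{\mu\in\mathcal U}\big(\|w_\mu\|_{1,\mu}+\tau\|w_\mu\|_{2,\mu}\big),\qquad \Lambda=\Lambda_0 .$$

Since $\mathbb E_\mu w_\mu=1$, we have $1\le\lambda\le\beta$. By (1), evaluation at a fixed action gives an anchor with $\beta\le\sqrt\kappa$. Hence

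$$1+\tau\le\Lambda_\tau\le(1+\tau)\sqrt\kappa.\tag{2}$$

The number $\Lambda$ is the value of a linear program and depends only on the supports of the designs. It equals one exactly when the weights can be chosen nonnegative. Equivalently, with actions in one-hot encoding, ***the convex hulls of the supports have a common point.***

## 3 Theoretical Analyses

In this section, we first show that an anchor of small gain is sufficient for efficient learning, and then that it is necessary. We combine the two results to measure the cost of a hidden factorization, and close by discussing when a good anchor exists. Proofs are in Appendix B.

### 3.1 Sufficient Conditions for Efficient Learning

The idea is to recover a separate reward for each sub-action. Although only the total reward is observed, the advantage of sub-action $d$ relative to the anchor depends only on $(z_d,a_d)$. It can therefore serve as the reward of the $d$-th sub-MDP.

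Fix an anchor. For each design $\mu$ and each $b\in\mathcal A_d$, let $\omega_{d,b}(a)=\mathbb 1\{a_d=b\}/\mu(a_d=b)$. Let $\chi_{d,b}$ be the unique element of $\mathcal L$ with

$$\mathbb E_\mu[\chi_{d,b}\,g]=g_d(b)-\sum_{b'}\theta_d(b')g_d(b')\qquad\text{for all }g\in\mathcal L .\tag{3}$$

The right side is unchanged when a constant is added to $g_d$, so it is well defined.

Given an estimate $\hat P$ of $P$ on the logged actions, let $\hat{\mathbb E}_s$ denote expectation over $a\sim\mu_s$ and $(r,s')\sim\hat P(\cdot|s,a)$. Using the weights of design $\mu_s$, compute backwards from layer $H$:

$$\hat V(s)=\hat{\mathbb E}_s\big[w(a)\,(r+\hat V(s'))\big],\tag{4}$$

$$\hat q_d(s,b)=\hat{\mathbb E}_s\Big[\chi_{d,b}(a)\,(r+\hat V(s'))+\omega_{d,b}(a)\max_{b'}\hat q_d(s',b')\Big].\tag{5}$$

The output $\hat\pi$ chooses each sub-action to maximize $\hat q_d(s,\cdot)$. We call this procedure *anchored value decomposition*. It never uses $\phi$.

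**Proposition 1.** *In a hidden product MDP, let $V$ and $q_d$ be the solutions of (4) and (5) with $\hat P=P$. Then $Q^*(s,a)=V(s)+\sum_dq_d(s,a_d)$ for all $s$ and $a$.*

Errors in $\hat V$ are multiplied by $\lambda$ at each layer. The extrapolating weights $\chi$ are applied only to $r+\hat V$, and so their effect does not compound. The maximization in (5) passes through an ordinary average. This gives the following guarantee.

**Theorem 2.** *Run anchored value decomposition in a hidden product MDP with an anchor of gain $\lambda$ and spread $\beta$. Then $\hat\pi$ is $\epsilon$-optimal with probability at least $1-\delta$ in each of the following cases.*

*(a) In the tabular setting, $\hat P$ is the empirical kernel and*

$$n\ge288\,D^2\kappa^2H^8\,\frac{\beta^2\lambda^{2H}}{\epsilon^2}\,\log\frac{2(k+1)|\mathcal S|}{\delta}.$$

*(b) In the general setting, $\hat P$ maximizes the likelihood over $\mathcal M$ separately in each layer and*

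$$n\ge1152\,D^2\kappa^2H^8\,\frac{\beta^2\lambda^{2H}}{\epsilon^2}\,C\log\frac{HN}{\delta}.$$

**Example 1 (Few combinations suffice).** Take $D=2^m-1$ binary sub-actions. Each coset of the binary simplex code has $D+1$ elements, and under the uniform distribution on it the coordinates are pairwise independent and unbiased. Let the behavior policy use any coset at any state. Then $\kappa=D+1$, and $w\equiv1$ is an anchor with $\lambda=\beta=1$. Polynomially many samples per state suffice, although each state shows only $D+1$ of the $2^D$ actions and distinct cosets share no action. ◁

### 3.2 Necessary Conditions for Efficient Learning

It is natural to ask whether a different algorithm could avoid the factor $\lambda^{2H}$, for instance by first recovering the abstraction. It cannot, even if the true MDP is one of two known candidates. Let

$$\epsilon_0=10^{-4}D^{-2}H^{-3}k^{-2}\kappa^{-3/2}.$$

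**Theorem 3.** *Fix any menu satisfying (1), any $\tau\in[0,1]$ and any $\epsilon\in(0,\epsilon_0]$. There is an instance of the general setting with this menu, $N=2$ and $C=6$ on which any learner that is $\epsilon$-optimal with probability at least $2/3$ in both MDPs needs*

$$n\ge\min\Big\{\frac1{12H^3\tau^2},\ \frac{10^{-6}\,\Lambda_\tau^{2H}}{\kappa^2\epsilon^2}\Big\}.$$

*The first term is infinite when $\tau=0$. The bound holds even if the learner also receives $n$ complete episodes of the behavior policy.*

In the construction, each state carries two candidate factorizations, which assign it different values. By convex duality, we can randomize the next design so that this disagreement is preserved on average for every fixed action, but shrinks by a factor $\Lambda$ on the actions actually logged. After $H$ layers, the data show a fraction $\Lambda^{-H}$ of it. The main difficulty is to arrange this while both factorizations have exactly independent dynamics and all states remain covered.

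**Example 2 (Titration).** Take $D$ binary treatments, and let $|a|$ be the number given. Some patients receive an action uniform on $\{|a|\le1\}$, and the others an action uniform on $\{|a|\ge D-1\}$. Both designs satisfy (1) with $\kappa=O(D^3)$. We claim that $\Lambda=D-1$.

For the first design, put mass $1/2$ on each single treatment and $1-D/2$ on no treatment. Do the symmetric thing for the second. All marginals are then $1/2$, and the gain is $D-1$.

Conversely, $g=2|a|-1$ takes values $\pm1$ on the first support, and $g'=2(D-|a|)-1$ takes values $\pm1$ on the second. Every anchor thus satisfies $2D-2=\theta(g)+\theta(g')\le2\lambda$.

So the sample complexity is polynomial in $H$ for two treatments, but grows like $4^H$ for three. ◁

### 3.3 How Much Does a Hidden Factorization Cost?

Fix $C\ge6$ and $N\ge2$. Let $n^*$ be the smallest $n$ such that, on every instance of the general setting with menu $\mathcal U$, some learner is $\epsilon$-optimal with probability at least $2/3$ in every member of $\mathcal M$. Define $\Gamma=\min_{\text{anchors}}\beta\lambda^H$.

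**Theorem 4.** *For every menu satisfying (1) and every $\epsilon\in(0,\epsilon_0]$:*

*(a) With a constant $c_{\mathcal U}$ depending only on the menu,*

$$\frac{10^{-6}}{\kappa^2}\cdot\frac{\Lambda^{2H}}{\epsilon^2}\ \le\ n^*\ \le\ c_{\mathcal U}\,H^8\,C\log(HN)\cdot\frac{\Lambda^{2H}}{\epsilon^2}.$$

*In particular, a fixed menu permits learning with polynomially many samples if and only if the convex hulls of its supports have a common point.*

*(b) With an absolute constant $c$,*

$$\frac{\Gamma}{24\sqrt\kappa\,H^3}\ \le\ n^*\ \le\ c\,D^2\kappa^2H^8\,C\log(HN)\cdot\frac{\Gamma^2}{\epsilon^2}.$$

Part (a) gives the exact exponent for a fixed menu. Part (b) is uniform over menus, so it also applies when all actions have positive but very small probabilities.

**Example 3 (Independent randomization is not enough).** Take $D$ binary treatments. Under design $\mu_+$ each is given independently with probability $2/3$, and under $\mu_-$ with probability $1/3$. Here $\kappa=2D+1$.

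Let $\bar a=2|a|/D-1$ and consider any anchor. By symmetry, assume $\theta(\bar a)\le0$. Then $g=1-\frac{12}7\bar a$ has $\theta(g)\ge1$. We have $|g|\le19/7$ everywhere and $|g|\le5/7$ when $\bar a\ge1/6$. By Hoeffding's inequality, $\mu_+(\bar a<1/6)\le e^{-D/72}$. Cauchy–Schwarz now gives

$$1\le\mathbb E_{\mu_+}[wg]\le\tfrac57\lambda+\tfrac{19}7\beta e^{-D/144}.$$

Hence $\lambda\ge6/5$ or $\beta\ge e^{D/144}/19$. It follows that $\Gamma\ge\min\{(6/5)^H,e^{D/144}/19\}$, and Theorem 4(b) gives an exponential lower bound. ◁

The exponential cost is due to the factorization being hidden, as the following comparison shows.

**Proposition 5.** *Suppose all members of $\mathcal M$ share the same abstractions. For every menu satisfying (1), $n\ge32\kappa H^4C\epsilon^{-2}\log(HN/\delta)$ suffices to find an $\epsilon$-optimal policy with probability at least $1-\delta$.*

### 3.4 Practical Considerations: When Does a Good Anchor Exist?

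The product structure must come from domain knowledge, but the anchor condition depends only on logged actions. It holds with gain one in several common cases.

- If the sub-action marginals do not depend on the state, as in a randomized trial, take $w\equiv1$.
- If one fixed regimen has probability at least $p$ at every state, concentrate the weights on it. This gives $\beta\le p^{-1/2}$.
- With two binary sub-actions, every design satisfying (1) contains two opposite corners of the square, so the uniform marginals are an anchor.

Trouble arises when the number of treatments closely tracks the severity of illness, as in Examples 2 and 3. The second case above offers a remedy. Using one common regimen with small probability at every state makes the sample complexity polynomial, whether or not that regimen is a good one.

## 4 Related Work

Our model is that of Tang et al. [1], who proved the linear decomposition and argued for its efficiency through the size of the function class. The decomposed estimators of Rebello et al. [2] use the abstract states and per-factor rewards. Lee et al. [3] work with an explicit partition of the state variables. Zhan et al. [4] obtain polynomial offline guarantees for games with decoupled transitions, using observed local states and a product behavior policy. Uehara and Sun [6] treat factored MDPs with known structure, and our likelihood analysis is of the standard kind used there. Work on unknown structure [7, 8] learns dependencies among observed state variables. In contrast, we allow arbitrary hidden abstractions and a behavior policy that reacts to the entire state.

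Exponential error amplification in offline RL was established for linear value functions by Wang et al. [9] and Zanette [10]. Perdomo et al. [11] characterize when linear estimators succeed at policy evaluation. Further barriers for value function approximation appear in [12, 13, 14]. Those results do not apply to product dynamics. Ours holds for two fully specified product models and for every menu, and its exponent is attained by an algorithm.

Several ingredients have precedents. The weights $\chi$ are a form of the pseudoinverse estimator of Swaminathan et al. [15]. Using advantages as rewards is potential-based shaping [16], and is related to blip functions [17] and counterfactual credit assignment [18]. The duality in Lemma 7 is a quantitative relative of Samet's characterization of common priors [19]. The first step of Lemma 8 is a probabilistic version of a domain exchange, an idea associated with Rauzy [20]. To our knowledge, the anchor condition and the resulting characterization are new.

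## 5 Conclusion

We determined when a hidden product structure lets offline RL infer the value of unobserved action combinations. The relevant form of action coverage is overlap among the marginals achievable at different states. It does not involve the optimal policy. When this overlap is present, a linear decomposition can be learned efficiently without finding the factorization. When it is absent, the worst-case cost grows as $\Lambda^{2H}$. Future work could study approximate products, and sub-actions that interact in small groups.

## A Additional Discussion

**Computational Efficiency.** Finding $\Lambda_\tau$ and a minimizing anchor is a convex program whose size is polynomial in $k$ and the total support size of the designs. In the tabular setting, the recursions (4) and (5) take time polynomial in $k$ and the size of the dataset. Neither step enumerates $\mathcal A$. The general setting additionally requires likelihood maximization over $\mathcal M$.

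**Limitations.** Our results relax action coverage but not state coverage, and $C$ or $|\mathcal S|$ may itself be exponential in $D$. The lower bound uses a continuous state space and inverse-polynomial accuracy. It does not assert that Theorem 2(a) is tight for small state spaces. Theorem 4(b) leaves a gap between $\Gamma$ and $\Gamma^2/\epsilon^2$. Finally, we assume an exact product structure and report no experiments.

## B Detailed Theoretical Analyses

### B.1 Exactness of the Decomposition

*Proof of Proposition 1.* Let $q_d^*$ and $v_d^*$ be the optimal value functions of the $d$-th sub-MDP $(p_d,r_d)$. Define backwards

$$\bar q_d(z,b)=r_d(z,b)+\mathbb E_{z'\sim p_d(\cdot|z,b)}v_d(z'),\qquad v_d(z)=\sum_b\theta_d(b)\bar q_d(z,b).$$

We show by backward induction on the layer that

$$V(s)=\sum_dv_d(z_d),\qquad q_d(s,b)=q_d^*(z_d,b)-v_d(z_d),\qquad Q^*(s,a)=\sum_dq_d^*(z_d,a_d).$$

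These identities imply the proposition.

*Base case.* After layer $H$, all terms vanish.

*Inductive step.* By Definition 1 and the induction hypothesis,

$$\mathbb E[r+V(s')\mid s,a]=\sum_d\bar q_d(z_d,a_d).$$

This is additive in $a$. Weighting it by $w$ gives the first identity. Weighting it by $\chi_{d,b}$ gives $\bar q_d(z_d,b)-v_d(z_d)$, by (3).

Next, $\max_{b'}q_d(s',b')=v_d^*(z_d')-v_d(z_d')$. Its conditional mean given $(s,a)$ is $q_d^*(z_d,a_d)-\bar q_d(z_d,a_d)$. Weighting by $\omega_{d,b}$ sets $a_d=b$. Adding the two contributions gives the second identity.

Finally, $\max_{a'}Q^*(s',a')=\sum_dv_d^*(z_d')$, and one Bellman backup gives the third. ∎

### B.2 Error Propagation

We first bound the quantities in the recursions. Fix an action $a^0$, and let $a^0_{d\to b}$ be $a^0$ with its $d$-th coordinate replaced by $b$. The right side of (3) equals

$$g(a^0_{d\to b})-\sum_{b'}\theta_d(b')g(a^0_{d\to b'}).$$

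Since $\|\theta_d\|_1\le\lambda$, inequality (1) gives $\|\chi_{d,b}\|_{2,\mu}\le2\lambda\sqrt\kappa$. Also $\|\omega_{d,b}\|_{1,\mu}=1$ and $\|\omega_{d,b}\|_{2,\mu}\le\sqrt\kappa$.

For any kernel $\hat P$ with rewards in $[0,1]$, backward induction in (4) and (5) gives

$$1+\sup_{\mathcal S_{h+1}}|\hat V|\le H\lambda^{H-h},\qquad \sup|\hat q_d|\le2\sqrt\kappa H^2\lambda^H .$$

Call the $k+1$ integrands in (4) and (5) the *targets* at $s\in\mathcal S_h$. Each target $Y$ is bounded in absolute value by a function of $a$ whose $L_2(\mu_s)$ norm is at most $\sigma_Y$, where

$$\sigma_Y=\beta H\lambda^{H-h}\ \text{ for (4)},\qquad\sigma_Y=4\kappa H^2\lambda^H\ \text{ for (5)}.$$

Write $\mathbb E_s$ for $\hat{\mathbb E}_s$ with the true kernel. Let $\|f\|_h=\sup_\pi\mathbb E^\pi|f(s_h)|$, with the expectation taken in the true MDP.

**Lemma 6.** *Suppose $|\hat{\mathbb E}_sY-\mathbb E_sY|\le\sigma_Y\zeta(s)$ for all states and targets, and $\|\zeta\|_h\le\bar\zeta$ for all $h$. Then $\hat\pi$ is $12D\kappa\beta H^4\lambda^H\bar\zeta$-optimal.*

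*Proof.* A policy may choose a maximizing action at layer $h$, so for every bounded $f$,

$$\big\|\,s\mapsto\max_a\mathbb E\big[|f(s')|\,\big|\,s,a\big]\,\big\|_h\le\|f\|_{h+1}.$$

Let $E_h=\|\hat V-V\|_h$. Subtracting the exact recursion from (4) gives

$$E_h\le\beta H\lambda^{H-h}\bar\zeta+\lambda E_{h+1},$$

and hence $E_h\le\beta H^2\lambda^{H-h}\bar\zeta$.

Let $F_{d,h}=\|\max_b|\hat q_d(\cdot,b)-q_d(\cdot,b)|\|_h$. In the same way, (5) gives

$$F_{d,h}\le4\kappa H^2\lambda^H\bar\zeta+2\lambda\sqrt\kappa\,E_{h+1}+F_{d,h+1}\le6\kappa\beta H^2\lambda^H\bar\zeta+F_{d,h+1}.$$

Hence $F_{d,h}\le6\kappa\beta H^3\lambda^H\bar\zeta$.

By the performance difference identity and Proposition 1, the suboptimality of $\hat\pi$ is

$$\sum_{h,d}\mathbb E^{\hat\pi}\big[\max_bq_d(s_h,b)-q_d(s_h,\hat\pi_d(s_h))\big]\le2\sum_{h,d}F_{d,h}.\qquad∎$$

*Proof of Theorem 2.* (a) Condition on the data in later layers, which determine the targets in layer $h$. Then $\hat{\mathbb E}_sY$ is an average of at least $n$ independent terms and has mean $\mathbb E_sY$. The squares of the bounds on these terms average to at most $\sigma_Y^2$. Hoeffding's inequality and a union bound verify the hypothesis of Lemma 6, with probability at least $1-\delta$, for the constant function

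$$\zeta=\sqrt{2\log(2(k+1)|\mathcal S|/\delta)/n}.$$

Substitution gives the claim.

(b) Let $\mathrm{Hel}^2(s)=\int(\sqrt{d\hat P}-\sqrt{dP})^2$ be the squared Hellinger distance between the two laws of $(a,r,s')$ given $s$. For a fixed model and layer, Markov's inequality applied to the square root of the likelihood ratio shows that this ratio is at least one with probability at most

$$\big(1-\tfrac12\mathbb E_{\nu_h}\mathrm{Hel}^2\big)^n.$$

So, with probability at least $1-\delta$, the maximizer in every layer satisfies $\mathbb E_{\nu_h}\mathrm{Hel}^2\le2\log(HN/\delta)/n$.

By Cauchy–Schwarz, $|\hat{\mathbb E}_sY-\mathbb E_sY|\le2\sigma_Y\mathrm{Hel}(s)$ for all targets simultaneously. State coverage gives $\|f\|_h^2\le C\,\mathbb E_{\nu_h}f^2$. We can therefore apply Lemma 6 with

$$\zeta=2\,\mathrm{Hel},\qquad\bar\zeta=\sqrt{8C\log(HN/\delta)/n}.\qquad∎\tag{6}$$

### B.3 The Case of a Known Factorization

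*Proof of Proposition 5.* The layerwise likelihood maximizers form a hidden product MDP with the true abstractions. Let $\hat Q^*$, $\hat V^*$ and $\hat\pi$ be its optimal value functions and policy. Since $\hat V^*$ is a sum of functions of the individual $z_d$, the residual

$$g_s(a)=\hat Q^*(s,a)-\mathbb E[r+\hat V^*(s')\mid s,a]$$

is additive in $a$. As $0\le r+\hat V^*\le H$, Cauchy–Schwarz gives $\|g_s\|_{2,\mu_s}\le H\zeta(s)$, with $\zeta$ as in (6). By (1), $\max_a|g_s(a)|\le\sqrt\kappa H\zeta(s)$.

For every policy $\pi$, telescoping gives

$$\hat V^*(s_1)-J(\pi)\ge\sum_h\mathbb E^\pi g_{s_h}(a_h),$$

with equality for $\hat\pi$. The suboptimality of $\hat\pi$ is therefore at most $2\sqrt\kappa H^2\bar\zeta\le\epsilon$. ∎

### B.4 A Dual Certificate and a Coupling

A *table* $\xi\in\mathbb R^k$ has one entry $\xi_d(b)$ for each $d$ and $b\in\mathcal A_d$. Write $\xi_d$ for its $d$-th block, $\xi[a]=(\xi_d(a_d))_d\in\mathbb R^D$, and $\xi(a)=\sum_d\xi_d(a_d)$.

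**Lemma 7.** *For each $\tau\in[0,1]$ there are $L\le k+1$ designs $\mu_\ell\in\mathcal U$ (possibly repeated), probabilities $\alpha_\ell$, tables $t_\ell$, and a number $\rho\in[1/(2\sqrt\kappa),1]$ such that*

1. *$\sum_\ell\alpha_\ell t_\ell=0$;*
2. *$\|t_\ell\|_\infty\le2\sqrt\kappa$, and $|1+t_\ell(a)|\le\sqrt\kappa$ for all $a$;*
3. *$\mu_\ell\big(|1+t_\ell(a)|>\rho\big)\le H^2\tau^2$;*
4. *$\rho^H\le e\,\Lambda_\tau^{-H}$.*

*Proof.* If $\Lambda_\tau<1+1/H$, take $L=1$, $t_1=0$ and $\rho=1$. Otherwise set $\rho=(1+1/H)/\Lambda_\tau$. By (2), $\rho$ lies in the stated range, and item 4 holds.

Let $\mathcal B_\mu$ be the set of $g\in\mathcal L$ that can be written on the support of $\mu$ as

$$g=f+f',\qquad|f|\le1,\qquad\|f'\|_{2,\mu}\le\tau.$$

This is the restriction to $\mathcal L$ of the dual unit ball of $\|\cdot\|_{1,\mu}+\tau\|\cdot\|_{2,\mu}$. It is convex and symmetric, and it is compact by (1). By Hahn–Banach, the least norm of a weight representing a functional $\theta$ under $\mu$ is $\max_{g\in\mathcal B_\mu}\theta(g)$.

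Let $\mathcal B$ be the convex hull of $\bigcup_\mu\mathcal B_\mu$. The constant function $\Lambda_\tau$ belongs to $\mathcal B$. If it did not, separation would give $\theta$ with

$$\Lambda_\tau\theta(1)>\max_{g\in\mathcal B}\theta(g)\ge0.$$

Normalizing $\theta(1)=1$ would then produce an anchor contradicting the definition of $\Lambda_\tau$.

By Carathéodory's theorem, $1=\sum_{\ell=1}^L\alpha_\ell g_\ell$ with $L\le k+1$ and $\Lambda_\tau g_\ell\in\mathcal B_{\mu_\ell}$. We have $\|g_\ell\|_{2,\mu_\ell}\le(1+\tau)/\Lambda_\tau\le1$, so $|g_\ell|\le\sqrt\kappa$ everywhere. In the decomposition of $\Lambda_\tau g_\ell$, the event $|g_\ell|>\rho$ forces $|f'|>1/H$. By Chebyshev's inequality, its probability is at most $H^2\tau^2$.

Finally, represent $g\in\mathcal L$ by the table with entries $g(a^0_{1\to b})$ in the first block and $g(a^0_{d\to b})-g(a^0)$ in each block $d\ge2$. This representation is linear in $g$. Taking $t_\ell$ to be the table of $g_\ell-1$ gives items 1–3. ∎

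The next lemma adds a mean-zero random increment to a uniform vector without changing its law. This is what allows two different factorizations to be exact at once.

**Lemma 8.** *Let $\Delta_1,\dots,\Delta_L\in\mathbb R^k$ satisfy $\sum_\ell\alpha_\ell\Delta_\ell=0$ and $k\sum_\ell\|\Delta_\ell\|_\infty\le f$, where $0<f<1$. Put $\Delta_0=0$. There is a random pair $(\xi,\ell)$, with $\ell\in\{0,\dots,L\}$ and $\Pr(\ell=0)=f$, such that both $\xi$ and $\xi+\Delta_\ell$ are uniform on $[-1,1]^k$.*

*Proof.* Draw $j\sim\alpha$ and, independently, $T$ uniform on $[0,1]^L$. Put $U=\sum_{i\ne j}T_i\Delta_i$.

For smooth $\varphi$, the function $F(T)=\varphi(\sum_iT_i\Delta_i)$ satisfies $\sum_i\alpha_i\partial_iF=0$. Integrating over the cube gives

$$0=\sum_i\alpha_i\big(\mathbb E[F\mid T_i=1]-\mathbb E[F\mid T_i=0]\big)=\mathbb E\varphi(U+\Delta_j)-\mathbb E\varphi(U).$$

Thus $U$ and $U+\Delta_j$ have the same law.

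We have $\|U\|_\infty\le f/k$. Let $Z$ be independent and uniform on $[-1+f/k,1-f/k]^k$. Then $Z+U$ lies in $[-1,1]^k$. Its density is at most $(1-f/k)^{-k}\le1/(1-f)$ times the uniform density. The uniform law can therefore be written as $(1-f)\,\mathrm{Law}(Z+U)+fG$ for a probability distribution $G$.

With probability $1-f$, output $(Z+U,j)$. Otherwise output $\xi\sim G$ and $\ell=0$. Both required laws equal this mixture. ∎

### B.5 Two Factorizations That the Data Cannot Separate

*Proof of Theorem 3.* Take the objects of Lemma 7, and set $t_0=0$ and $\mu_0=\mu_1$. Define

$$f=\rho^2/H,\qquad R=50DH^2,\qquad c_0=12DR\epsilon,\qquad m_i=c_0\rho^i.$$

The assumption $\epsilon\le\epsilon_0$ gives

$$c_0\le\frac1{16Hk^2\kappa^{3/2}}.\tag{7}$$

For $|c|\le c_0$, it follows that

$$k\sum_\ell\|ct_\ell\|_\infty\le4k^2\sqrt\kappa\,c_0\le\frac1{4\kappa H}\le f.$$

So Lemma 8 applies to $\Delta_\ell=ct_\ell$. Let $\Pi_c$ denote the resulting law of $(\xi,\ell)$.

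We construct two MDPs, $M^x$ and $M^y$, on the same state space.

***States.*** A state in layer $h\ge2$ is a tuple $(x,y,i,c,\xi,\ell)$ with

$$x,y\in\mathbb R^D,\quad0\le i\le h-2,\quad c=\sum_d(y_d-x_d)\in\{\pm m_i\},\quad\xi\in[-1,1]^k,\quad0\le\ell\le L.$$

Its second table is $\eta=\xi+ct_\ell$, and its design is $\mu_\ell$. Call an action *typical* if $\ell=0$ or $|1+t_\ell(a)|\le\rho$.

At $s_1$, set $x=y=0$, $i=c=\ell=0$, and use design $\mu_0$. Its tables are defined separately. Fix $b^\circ\in\mathcal A_1$, and let $\eta_1(b)$ equal $c_0/2$ for $b=b^\circ$ and $-c_0/2$ otherwise. The other blocks of $\eta$ are zero, and $\xi=-\eta$.

***Transitions.*** Let $\mathbf e_1$ be the first unit vector of $\mathbb R^D$. From layer $h<H$ under action $a$, perform the following steps with fresh randomness.

1. Set $\bar x=x+\xi[a]$, $\bar y=y+\eta[a]$, $\bar c=\sum_d(\bar y_d-\bar x_d)$ and $i'=i+\mathbb 1\{\ell\ne0\}$. For $h\ge2$ we have $\bar c=c(1+t_\ell(a))$, and at $s_1$ we have $|\bar c|=c_0$. So $|\bar c|\le m_{i'}$ whenever $a$ is typical.

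2. If $a$ is not typical, subtract $\bar c$ from $\bar y_1$ in $M^x$, or add $\bar c$ to $\bar x_1$ in $M^y$. Then reset $\bar c=0$. This is the only difference between the two transition kernels.

3. Draw independent $W_j$ uniform on $[-m_j,m_j)$ for $0\le j\le H-2$, and let $W=\sum_jW_j$. Put $c'=m_{i'}$ if $W_{i'}<\bar c$, and $c'=-m_{i'}$ otherwise. Let $W'=W+c'-\bar c$. The map $W_{i'}\mapsto W_{i'}+c'-\bar c$ rotates the interval $[-m_{i'},m_{i'})$, so $W'$ has the same law as $W$.

4. Draw $u,u'$ independently and uniformly from $[-8DH,8DH]^D$. With $(\mathsf Su')_d=u'_{d+1}$, indices taken cyclically, set

$$x'=\bar x+W\mathbf e_1+u+u',\qquad y'=\bar y+W'\mathbf e_1+u+\mathsf Su'.$$

5. Draw $(\xi',\ell')\sim\Pi_{c'}$.

Step 4 gives $\sum_d(y_d'-x_d')=c'$, so the result is a valid state.

***Rewards.*** Rewards are zero before layer $H$. Let $[\cdot]_R$ denote clipping to $[-R,R]$. In layer $H$ of $M^x$, the reward is Bernoulli with mean

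$$\frac12+\frac1{4DR}\sum_d[x_d]_R\in\Big[\frac14,\frac34\Big].$$

In $M^y$, replace $x$ by $y$.

***Both MDPs are hidden products.*** In $M^x$, take $\phi_d(s)=(h,x_d,\xi_d)$. For every action, typical or not,

$$x_d'=x_d+\xi_d(a_d)+\mathbb 1\{d=1\}W+u_d+u_d'.$$

The noise terms are independent across $d$, and their laws do not depend on $(s,a)$. Conditionally on steps 1–4, the table $\xi'$ is uniform on the cube. Hence the transition law of the abstractions is a product of the required form. The mean reward is additive.

In $M^y$, take $\phi_d(s)=(h,y_d,\eta_d)$. The same argument applies, because $W'$ has the law of $W$, $\mathsf Su'$ has the law of $u'$, and $\eta'$ is conditionally uniform by Lemma 8.

***State coverage.*** Let $X=(x,\ y-x-c\mathbf e_1)$, whose second component sums to zero. Define $\Psi(u,u')=(u+u',\ \mathsf Su'-u')$. In either MDP,

$$X'-X=\Psi(u,u')+(\Delta^x,\Delta^y),$$

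where $\Delta^x$ and $\Delta^y$ are determined by steps 1–3. By (7), $|W|\le1$, and the adjustment in step 2 has size at most one. So $\|\Delta^x\|_\infty\le3$. The vector $\Delta^y$ sums to zero, and for $d\ge2$,

$$|\Delta^y_d|=|\eta_d(a_d)-\xi_d(a_d)|\le2\sqrt\kappa\,c_0\le1/D.$$

Taking partial sums from $v_2'=0$ gives $v'$ with $\mathsf Sv'-v'=\Delta^y$ and $\|v'\|_\infty\le1$. With $v=\Delta^x-v'$, we obtain

$$X'-X=\Psi(u+v,u'+v'),\qquad\|v\|_\infty,\ \|v'\|_\infty\le4.$$

Let $G_0$ be the law of $\Psi(\tilde u,\tilde u')$ for $(\tilde u,\tilde u')$ uniform on $[-8DH-4,8DH+4]^{2D}$. Conditionally on the past and on steps 1–3, the law of $X'-X$ is at most

$$\Big(1+\frac1{2DH}\Big)^{2D}G_0\le e^{1/H}G_0.$$

Conditionally on steps 1–4 as well, $\ell'=0$ has probability exactly $f$.

Let $\nu_1$ be the point mass at $s_1$. For $h\ge2$, define $\nu_h$ by drawing three independent quantities: $X$ as a sum of $h-1$ independent draws from $G_0$, the index $i\sim\mathrm{Binomial}(h-2,1-f)$, and a uniform sign for $c=\pm m_i$. Then draw $(\xi,\ell)\sim\Pi_c$.

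Iterating the conditional bounds shows that, under any policy, the law of $(X,i)$ in layer $h$ is at most $e$ times its law under $\nu_h$. The sign of $c$ costs a further factor of at most two. The conditional law of $(\xi,\ell)$ is the same in both cases. Thus state coverage holds with $2e<6$.

Under $\nu_h$, all coordinates of $x$ and $y$ are at most $4H(8DH+4)+1\le R$ in absolute value. Clipping is therefore almost surely inactive, both in the data and under every policy.

***The MDPs require different first actions.*** All the noise in $x'$ is centered. So in $M^x$,

$$J(\pi)=\frac12+\frac1{4DR}\sum_{h=1}^{H-1}\mathbb E^\pi\big[\xi^{(h)}(a^{(h)})\big],$$

where superscripts indicate the layer. For $h\ge2$, the table $\xi^{(h)}$ is uniform under every policy. Choosing the largest entry of each block therefore maximizes all the terms at once.

Let $p$ be the probability that $\pi$ chooses $a_1=b^\circ$ at $s_1$. From the first term alone, its suboptimality in $M^x$ is at least $c_0p/(4DR)=3\epsilon p$. Likewise, its suboptimality in $M^y$ is at least $3\epsilon(1-p)$.

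An $\epsilon$-optimal policy thus has $p\le1/3$ in $M^x$ and $p\ge2/3$ in $M^y$. If a learner succeeds with probability $2/3$ in both, the two laws of its data have total variation distance at least $1/3$.

***The data are close.*** Suppose $n$ is below both terms of the claimed bound, and give the learner the $n$ additional episodes. Consider a hybrid process with the transitions of $M^x$ and the rewards of $M^y$.

The hybrid can be coupled with $M^y$ so that the data agree unless an atypical action is logged. There are $2nH$ logged actions. By item 3 of Lemma 7, the distance between these two data laws is at most $2nH^3\tau^2<1/6$.

The hybrid differs from $M^x$ only in $2n$ final rewards, whose means differ by $c/(4DR)$. Both under $\nu_H$ and along episodes, $i\sim\mathrm{Binomial}(H-2,1-f)$. Therefore

$$\mathbb E c^2=c_0^2\big((1-f)\rho^2+f\big)^{H-2}\le e\,c_0^2\rho^{2H-4}\le16e^3\kappa^2c_0^2\,\Lambda_\tau^{-2H}.$$

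For Bernoulli means in $[1/4,3/4]$, the KL divergence is at most $16/3$ times the squared difference. Since $c_0/(4DR)=3\epsilon$, the KL divergence between the two data laws is at most

$$2n\cdot\frac{16}3\cdot9\epsilon^2\cdot16e^3\kappa^2\Lambda_\tau^{-2H}\le32000\,n\,\epsilon^2\kappa^2\Lambda_\tau^{-2H}<0.032.$$

By Pinsker's inequality, their total variation distance is less than $1/6$.

The triangle inequality puts the data laws of $M^x$ and $M^y$ at distance less than $1/3$, which contradicts the previous step. ∎

### B.6 The Minimax Characterization

*Proof of Theorem 4.* (a) The lower bound is Theorem 3 with $\tau=0$. For the upper bound, apply Theorem 2(b) with $\delta=1/3$ and an anchor of gain $\Lambda$. Its spread depends only on the menu.

(b) The upper bound is Theorem 2(b) with an anchor attaining $\Gamma$.

For the lower bound, note that $\Lambda_\tau\le\Lambda_{\tau'}\le(\tau'/\tau)\Lambda_\tau$ for $0<\tau<\tau'\le1$. So $\Lambda_\tau$ is continuous on $(0,1]$. By (2), $\tau\Lambda_\tau^H$ tends to zero as $\tau\to0$ and exceeds one at $\tau=1$. Choose $\tau$ with $\Lambda_\tau^H=1/\tau$.

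An anchor attaining $\Lambda_\tau$ has $\lambda\le\Lambda_\tau$ and $\beta\le\Lambda_\tau/\tau$. Hence

$$\Gamma\le\Lambda_\tau\tau^{-2}\le2\sqrt\kappa\,\tau^{-2}.$$

Since $\epsilon\le\epsilon_0$, we have $10^{-6}/(\kappa^2\epsilon^2)\ge1$, so the first term in Theorem 3 is the smaller one. We conclude that

$$n^*\ge\frac1{12H^3\tau^2}\ge\frac\Gamma{24\sqrt\kappa\,H^3}.\qquad∎$$
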